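# MINIMAX ESTIMATION OF COMPONENT DISTRIBUTIONS IN A SEPARATED MULTIVARIATE MIXTURE

Claude

*Autonomous unpublished manuscript*

Consider a sample from a $k$-variate mixture of $m$ product distributions with unspecified univariate marginals. Assume that $m$ is fixed and known, that $k\ge 2m-1$, and that the mixing proportions are bounded away from zero. Assume too that, in every coordinate, any two components are at Kolmogorov distance at least $\zeta$, where $\zeta\le 1/(8m)$. Put $\sigma=\min(1,\zeta k^{1/2})$. We show that the sample size needed to estimate all proportions and all marginal distribution functions with uniform error $\eta$, for $\eta$ below a small multiple of $\zeta$, is of exact order
$$\eta^{-2}\{\sigma^{-(4m-2)}+\sigma^{-(2m-2)}\log k\}.$$
Above explicit sample-size thresholds we also find the separate minimax rates for proportions and for marginals. The rates are attained by one estimator, which does not use $\zeta$. No smoothness, support or linear independence conditions are imposed.

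*AMS subject classifications.* Primary 62G05; secondary 62C20, 62H30.

*Key words and phrases.* Conditional independence, empirical characteristic function, latent class model, minimax rate, root-$n$ consistency, weak identification.

## 1. Introduction and summary.

When several diagnostic tests are applied to patients whose disease class cannot be observed, the results are often modelled as independent within each class. With $m$ classes and $k$ tests, the data $X_i=(X_{i1},\dots,X_{ik})$, $1\le i\le n$, are independent draws from

$$F(x)=\sum_{r=1}^m\pi_r\prod_{j=1}^kF_{jr}(x_j).\tag{1.1}$$

The targets are the proportions $\pi_r$ and the univariate distribution functions $F_{jr}$.

Hall and Zhou (2003) proved that these quantities are identifiable when $m=2$, $k\ge3$ and no bivariate marginal of $F$ factorizes. Their Theorem 4.4 gives estimators that are root-$n$ consistent in $L^2$ for each fixed such mixture with compactly supported densities and unequal proportions. A result of that kind does not say how large a sample is needed, since its constants diverge as the components approach one another. Nor does it say whether many weak tests can replace a few good ones.

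We answer both questions in the minimax sense. Suppose $m$ is known, $k\ge2m-1$, the proportions are bounded below, and
$$\zeta\le\|F_{jr}-F_{js}\|_\infty\le D\qquad\text{for all $j$ and all $r\ne s$},$$
where $\zeta\le1/(8m)$ and $2m\zeta\le D\le1$. Taking $D=1$ removes the upper restriction. Put $\sigma=\min(1,\zeta k^{1/2})$. Once $n$ exceeds a constant multiple of $\zeta^{-2}\sigma^{2-2m}\log k+\sigma^{2-4m}$, the minimax errors for the proportions, and for the $km$ marginals in supremum norm, are respectively of orders

$$\frac{1}{n^{1/2}\sigma^{2m-1}}\qquad\text{and}\qquad\frac1{n^{1/2}}\left\{\frac{(\log k)^{1/2}}{\sigma^{m-1}}+\frac{\min(D,\sigma)}{\sigma^{2m-1}}\right\}.\tag{1.2}$$

For two classes and three tests these orders are $n^{-1/2}\zeta^{-3}$ and $n^{-1/2}\zeta^{-2}$. When $k\ge\zeta^{-2}$ they are $n^{-1/2}$ and $(n^{-1}\log k)^{1/2}$, as they would be if the classes were observed.

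The upper bounds follow from a finite-sample inequality that holds under a weaker separation condition. It gives uniform root-$n$ consistency for any fixed mixture with positive proportions in which each pair of components differs in at least $2m-1$ coordinates. This covers the mixtures of Hall and Zhou's Theorem 4.4, without needing densities or compact support.

Section 2 describes the estimator, Section 3 states the results and Section 4 proves them. Our constants depend on $m$ and on the lower bound for the proportions, and we do not optimize that dependence. We make no claim of computational efficiency.

Identifiability of (1.1) is well understood, and we claim no new result about it. Hall, Neeman, Pakyari and Elmore (2005) treated general $m$, and Allman, Matias and Rhodes (2009) showed that three coordinates suffice under linear independence. Without linear independence, $2m-1$ separating coordinates suffice and may be needed [Tahmasebi, Motahari and Maddah-Ali (2018), Vandermeulen and Scott (2019)]. Identifiability under our condition also follows from Theorem 2 of Lovitz and Petrov (2023).

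For a fixed mixture satisfying rank conditions, Bonhomme, Jochmans and Robin (2016) obtained asymptotically normal estimators, and Gassiat, Rousseau and Vernet (2018) estimated the proportions efficiently. Lyu and Yang (2025) gave near-minimax rates for the mixture density, together with perturbation bounds for its components.

The closest result known to us is that of Gordon, Jahn, Mazaheri, Rabani and Schulman (2024). For $\zeta$-separated binary coordinates they showed that $\eta^{-2}\zeta^{-O(m)}\log k$ observations give accuracy $\eta$, and they proved a lower bound of the form $(m\zeta)^{-\Omega(m)}$. Their method is algorithmic and controls the growth in $m$. However, the two exponents are not matched, and the upper bound does not improve as $k$ increases. We determine both the exponent and the effect of $k$, for arbitrary marginals as well as for binary ones.

Sharp dependence on separation is known in some related models. See Abraham, Gassiat and Naulet (2023) for two-state hidden Markov models, and Nguyen and Ho (2026) for exchangeable categorical admixtures, where similar exponents and a transition in document length appear.

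We borrow several ideas. Interpolating polynomials and moment matching are used as in Heinrich and Kahn (2018) and Wu and Yang (2020), and products of affine functions serve as test functions in Gordon et al. (2024). A preliminary search for separating directions occurs in Doss, Wu, Yang and Zhou (2023) and in Abraham et al. (2023). Weighting one coordinate by a function of the others is a device of Bonhomme et al. (2016).

## 2. Methodology and assumptions.

**2.1. Choice of test functions.** Partition $\{1,\dots,k\}$ into blocks $J_1,\dots,J_L$, where $L\ge2m-1$ and empty blocks are allowed. Let $P$ be the law of $X_1$, and write $Ph=\int h\,dP$. Let $P'$ and $P''$ be the empirical measures of two disjoint subsamples of size $N=\lfloor n/2\rfloor$. Given a constant $b>0$, put
$$\rho=\min\{1,b(n/k)^{1/2}\}.$$
Let $\mathcal H_l$ be the class of functions

$$h(x)=\exp\Big\{\mathrm i\sum_{j\in J_l}u_jI(x_j\le t_j)\Big\},\qquad\sum_{j\in J_l}u_j^2\le\rho^2,\quad t_j\in[-\infty,\infty],\tag{2.1}$$

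and let $\mathcal H$ consist of the products $h_1\cdots h_L$ with $h_l\in\mathcal H_l$.

Compute a pilot mixture $\widetilde P$ of the form (1.1), with zero proportions allowed, by minimizing

$$\sup_{h\in\mathcal H}|P'h-\widetilde Ph|.\tag{2.2}$$

It is enough to consider marginals carried by the values observed in the first subsample. Indeed, move each marginal's mass to the nearest observed value on its right, or to the largest observed value if there is none. This amounts to restricting the thresholds $t_j$, and so does not increase (2.2). Thus the minimum is attained. Here and below, ties are broken measurably.

Let $\tilde\mu_{lr}(h)$ be the mean of $h\in\mathcal H_l$ under the $r$th pilot component. The functions $\tilde\mu_{l1},\dots,\tilde\mu_{lm}$ on $\mathcal H_l$ span a complex vector space $V_l$, with a basis $v_1,\dots,v_d$ where $d\le m$. Choose $h_1,\dots,h_d\in\mathcal H_l$ to maximize $|\det\{v_p(h_q)\}|$, as in the construction of an Auerbach basis, and put $\mathcal G_l=\{1,h_1,\dots,h_d\}$. By Cramer's rule,

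$$\sup_{h\in\mathcal H_l}|v(h)|\le m\max_{g\in\mathcal G_l}|v(g)|\qquad\text{for all }v\in V_l.\tag{2.3}$$

The pilot is used only to select these functions, whose number does not grow with $k$.

**2.2. Estimation of proportions and marginal distributions.** Let $\mathcal G$ be the family of products $g=g_1\cdots g_L$ with $g_l\in\mathcal G_l$. Choose a probability vector $\hat\pi$, and functions $\nu_{lr}$ from $\mathcal G_l$ to the closed unit disc with $\nu_{lr}(1)=1$, to minimize

$$\max_{g\in\mathcal G}\Big|P''g-\sum_{r=1}^m\hat\pi_r\prod_{l=1}^L\nu_{lr}(g_l)\Big|.\tag{2.4}$$

To estimate $F_{jr}$, let $J_{l_0}$ be the block containing $j$. For the indices $s\ne r$, choose distinct blocks $l_s\ne l_0$ and functions $g_s\in\mathcal G_{l_s}$ so as to maximize $\min_{s\ne r}|\nu_{l_sr}(g_s)-\nu_{l_ss}(g_s)|$. Define

$$W(x)=\operatorname{Re}\prod_{s\ne r}\frac{g_s(x)-\nu_{l_ss}(g_s)}{\nu_{l_sr}(g_s)-\nu_{l_ss}(g_s)},\qquad\check F_{jr}(t)=\frac{P''\{W\,I(x_j\le t)\}}{P''W}.\tag{2.5}$$

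If a denominator vanishes, take $W\equiv1$. The weight $W$ is designed to have mean close to 1 under component $r$ and close to 0 under the others. Since it may be negative, our final estimator is
$$\widehat F_{jr}(t)=\min\Big\{1,\sup_{t'\le t}\check F_{jr}(t')\Big\}.$$
This is a distribution function, and it is no further than $\check F_{jr}$ from $F_{jr}$ in supremum norm.

**2.3. Separation assumption.** Put
$$\delta_j(r,s)=\|F_{jr}-F_{js}\|_\infty,\qquad D_j=\max_{r,s}\delta_j(r,s),\qquad\Delta_l(r,s)^2=\sum_{j\in J_l}\delta_j(r,s)^2.$$
Our assumption, for constants $\omega>0$ and $\Delta>0$, is that

$$\min_r\pi_r\ge\omega,\text{ and for each }r\ne s,\ \Delta_l(r,s)\ge\Delta\text{ for at least }2m-1\text{ values of }l.\tag{2.6}$$

The blocks involved may depend on the pair $(r,s)$ and need not be known. Some coordinates may be entirely uninformative. The Appendix shows that, with high probability, a random partition achieves the largest possible $\Delta$ up to a factor depending only on $m$ and $L$.

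## 3. Theoretical properties.

**3.1. Properties of the estimators.** Put $\gamma=\min(1,\Delta)$.

**THEOREM 3.1.** *Let $m\ge2$, $L\ge2m-1$ and $\omega>0$. There are constants $b_0,C>0$, depending only on $m$, $L$ and $\omega$, with the following property. Assume (1.1) and (2.6). Let $0<b\le b_0$ and $\lambda\ge1$, let $K$ be a nonempty set of coordinates, and suppose that*

$$n\ge b^{-2}\max\{k\Delta^{-2}\gamma^{2-2m},\ \lambda\gamma^{2-4m}\}.\tag{3.1}$$

*Then with probability at least $1-3e^{-\lambda}$ the estimated components can be relabelled so that, for all $r$ and all $j\in K$,*

$$|\hat\pi_r-\pi_r|\le\frac{C}{\gamma^{2m-1}}\Big(\frac\lambda n\Big)^{1/2},\tag{3.2}$$

$$\|\widehat F_{jr}-F_{jr}\|_\infty\le\frac{C}{\gamma^{m-1}}\Big(\frac{\lambda+\log|K|}{n}\Big)^{1/2}+\frac{C\min(D_j,\gamma)}{\gamma^{2m-1}}\Big(\frac\lambda n\Big)^{1/2}.\tag{3.3}$$

For given $\gamma$ and $K$, neither error bound involves $k$. The first term in (3.3) is the stochastic error of the weighted distribution function. The second is the bias caused by imperfect weights.

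**COROLLARY 3.2.** *Fix a mixture (1.1) with positive proportions, in which each pair of components has different marginals in at least $2m-1$ coordinates. Use singleton blocks and any fixed $b>0$. Then, up to relabelling,*
$$\max_r|\hat\pi_r-\pi_r|+\max_{j,r}\|\widehat F_{jr}-F_{jr}\|_\infty$$
*is $O_p(n^{-1/2})$, and is $O\{(n^{-1}\log n)^{1/2}\}$ almost surely. The same rates hold in supremum norm for the plug-in estimator of $F$.*

**3.2. Optimality.** Fix $m\ge2$ and $0<\omega<1/m$. Let

$$k\ge2m-1,\qquad0<\zeta\le1/(8m),\qquad2m\zeta\le D\le1,\qquad\sigma=\min(1,\zeta k^{1/2}).\tag{3.4}$$

Let $\mathcal C$ be the class of mixtures (1.1) with $\min_r\pi_r\ge\omega$ and $\zeta\le\delta_j(r,s)\le D$ for all $j$ and all $r\ne s$.

Write $d_\pi$ for $\max_r|\hat\pi_r-\pi_r|$ and $d_F$ for $\max_{j,r}\|\widehat F_{jr}-F_{jr}\|_\infty$, each minimized over relabellings. Let $R_\pi$ be the infimum of those $\eta$ for which some estimator satisfies $\sup_{\mathcal C}\Pr(d_\pi>\eta)\le1/4$. Define $R_F$ from $d_F$ in the same way. Put
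$$n_\pi=\zeta^{-2}\sigma^{2-2m}+\sigma^{2-4m},\qquad n_F=\zeta^{-2}\sigma^{2-2m}\log k+\sigma^{2-4m},$$
and $\psi_n=\min\{1,(n^{-1}\log k)^{1/2}\}$. The constants below, including those implicit in $\asymp$, depend only on $m$ and $\omega$.

**THEOREM 3.3.** *There are constants $c,C>0$ such that the following hold under (3.4).*

(i) *If $n\ge Cn_\pi$, then $R_\pi\asymp n^{-1/2}\sigma^{1-2m}$.*

(ii) *If $n\ge Cn_F$, then $R_F\asymp n^{-1/2}\{\sigma^{1-m}(\log k)^{1/2}+\min(D,\sigma)\,\sigma^{1-2m}\}$.*

(iii) *If $n<Cn_F$, then $c(\zeta+\psi_n)\le R_F\le C(D+\psi_n)$.*

(iv) *If $n\le c\max\{(k\zeta^4)^{-1},\sigma^{2-4m}\}$, then $R_\pi\ge c$.*

*The rates in* (i) *and* (ii) *are attained, with a common relabelling, by the estimator of Section 2 with $b=b_0$ and $2m-1$ blocks of nearly equal size.*

By (iii), below the threshold $n_F$ no method estimates the marginals with error of smaller order than their separation $\zeta$. If $D$ is at most a constant multiple of $\zeta$, then (ii) and (iii) determine the order of $R_F$ for every $n$, $k$ and $\zeta$.

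For two components and $k\zeta^2\le1$, the thresholds in (i) and (iv) have the same order, namely $(k\zeta^4)^{-1}+(k\zeta^2)^{-3}$. In other cases there may be a gap between them, and we do not determine $R_\pi$ there. The gap does not affect the next result.

**COROLLARY 3.4.** *Assume (3.4). There is a constant $c>0$ such that, for $0<\eta\le c\zeta$, the least sample size at which some estimator satisfies $\sup_{\mathcal C}\Pr\{\max(d_\pi,d_F)>\eta\}\le1/4$ is*
$$\asymp\ \eta^{-2}\{\sigma^{-(4m-2)}+\sigma^{-(2m-2)}\log k\}.$$

Our lower bounds use the data only through one binary function of each coordinate. Therefore Theorem 3.3 and Corollary 3.4 remain true if $\mathcal C$ is restricted to binary data. In particular, with $k=2m-1$ and $m$ fixed, the exact order in the problem of Gordon et al. (2024) is $\eta^{-2}\zeta^{-(4m-2)}$.

## 4. Technical arguments.

**4.1. Two properties of the test functions.** Let $\mu_{lr}(h)$ be the mean of $h\in\mathcal H_l$ under the $r$th true component. Write $\|\cdot\|_{\mathcal A}$ for the supremum norm over a class $\mathcal A$.

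**LEMMA 4.1.** $\|\mu_{lr}-\mu_{ls}\|_{\mathcal H_l}\ge\min\{1,\rho\Delta_l(r,s)\}/64$.

PROOF. We may assume $\Delta_l(r,s)>0$. Choose $t_j$, $j\in J_l$, so that the vector $d$ with entries $d_j=F_{jr}(t_j)-F_{js}(t_j)$ has Euclidean norm $|d|\ge\Delta_l(r,s)/2$. Put $a=\frac14\min(\rho,1/|d|)$ and $u=ad/|d|$, and let $h$ be given by (2.1).

With $z_j=e^{\mathrm iu_j}-1$ we have $\mu_{lr}(h)=\prod_j\{1+z_jF_{jr}(t_j)\}$ and $|z_j|\le|u_j|\le\frac14$. For $0\le p\le1$,
$$\Big|\frac{\partial}{\partial p}\log(1+pz_j)-\mathrm iu_j\Big|\le|z_j-\mathrm iu_j|+\frac{|z_j|^2}{1-|z_j|}\le2u_j^2.$$
Hence $\mu_{lr}(h)=e^w\mu_{ls}(h)$, where
$$\big|w-\mathrm ia|d|\big|\le2\sum_ju_j^2|d_j|\le2a^2|d|\le a|d|/2.$$
Thus $a|d|/2\le|w|\le3/8$, and so $|e^w-1|\ge|w|/2\ge a|d|/4$. Also $|1+pz_j|^2\ge1-u_j^2/4$, which gives $|\mu_{ls}(h)|\ge\frac12$. The two means therefore differ by at least $a|d|/8=\min(1,\rho|d|)/32$. ∎

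**LEMMA 4.2.** *Let $P_N$ be the empirical measure of $N$ independent draws from $P$, and let $\lambda>0$. Fix a coordinate $j$ and a measurable complex function $g$ with $|g|\le1$. Each of the following holds with probability at least $1-e^{-\lambda}$:*

(a) $\sup_{h\in\mathcal H}|(P_N-P)h|\le16\rho(Lk/N)^{1/2}+(2\lambda/N)^{1/2}$;

(b) $\sup_{t\in[-\infty,\infty]}|(P_N-P)\{g\,I(x_j\le t)\}|\le4N^{-1/2}+(2\lambda/N)^{1/2}$.

PROOF. Changing one observation alters either supremum by at most $2/N$. By the bounded differences inequality [McDiarmid (1989)], it suffices to bound each expectation by the first term on the corresponding right-hand side.

Let $\xi_i$ be independent random signs, and put $S_j(t)=\sum_i\xi_ig(X_i)I(X_{ij}\le t)$. Given the data, $S_j$ runs through partial sums of independent centred variables. Doob's inequality gives $E\sup_t|S_j(t)|^2\le4N$, and (b) follows by symmetrization.

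For (a), write $h-1=(\cos T-1)+\mathrm i\sin T$, where $T(x)=\sum_{j\le k}u_jI(x_j\le t_j)$ and $|u|\le\rho L^{1/2}$. Composition with a 1-Lipschitz function vanishing at zero at most doubles the expected absolute supremum of a Rademacher sum [Ledoux and Talagrand (1991), Theorem 4.12]. By this fact, symmetrization and the Cauchy–Schwarz inequality, the expectation is at most
$$\frac8NE\sup_T\Big|\sum_i\xi_iT(X_i)\Big|\le\frac{8\rho L^{1/2}}N\Big\{\sum_jE\sup_tS_j(t)^2\Big\}^{1/2}\le16\rho(Lk/N)^{1/2},$$
where now $g=1$ in the definition of $S_j$. ∎

**4.2. An inverse inequality.** Let $\mathcal A_1,\dots,\mathcal A_L$ be classes of functions, each containing 1. An *array* $(\pi,\mu)$ consists of a probability vector of length $m$ and maps $\mu_{lr}$ from $\mathcal A_l$ to the closed unit disc, with $\mu_{lr}(1)=1$. The *discrepancy* between arrays $(\pi,\mu)$ and $(\pi',\nu)$ is
$$\sup_{g_l\in\mathcal A_l}\Big|\sum_r\pi_r\prod_l\mu_{lr}(g_l)-\sum_r\pi'_r\prod_l\nu_{lr}(g_l)\Big|.$$

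A *factor* on block $l$ is an expression $g-c$, with $g\in\mathcal A_l$ and $|c|\le1$. Its value at $\mu_r$ is $\mu_{lr}(g)-c$. A *test product* $\Phi$ of order $p$ is a product of $p$ factors on distinct blocks, and $\Phi(\mu_r)$ is the product of their values. If the discrepancy is at most $\varepsilon$, then expanding the product gives

$$\Big|\sum_r\pi_r\Phi(\mu_r)-\sum_r\pi'_r\Phi(\nu_r)\Big|\le2^p\varepsilon.\tag{4.1}$$

The bound is unchanged if $\Phi$ is multiplied by a member of $\mathcal A_l$ for an unused block $l$.

The factor $g-\nu_{ls}(g)$ vanishes at $\nu_s$ and has value $\mu_{lr}(g)-\nu_{ls}(g)$ at $\mu_r$. So a block on which $\mu_r$ and $\nu_s$ are far apart can be used to eliminate $\nu_s$ from (4.1) while retaining $\mu_r$. The same applies to eliminating $\mu_s$.

**LEMMA 4.3.** *Let the $\mathcal A_l$ be finite, and let $0<\kappa\le1$. Suppose that $\min_r\pi_r\ge\omega$ and that, for each $r\ne s$, $\|\mu_{lr}-\mu_{ls}\|_{\mathcal A_l}\ge\kappa$ on at least $2m-1$ blocks. Let $(\pi',\nu)$ be any array with discrepancy at most $\varepsilon$ from $(\pi,\mu)$, and assume that*
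$$\beta=(4/\kappa)^{2m-1}\varepsilon/\omega<1.$$
*Then $(\pi',\nu)$ can be relabelled so that the following hold for every $r$.*

(a) *If a test product $\Phi$ of order $p\le m$ vanishes at $\nu_s$ for $p$ distinct indices $s$, one of which is $r$, then $|\Phi(\mu_r)|\le\beta(\kappa/2)^p$.*

(b) $\|\mu_{lr}-\nu_{lr}\|_{\mathcal A_l}\le\beta\kappa/2$ *for all $l$.*

(c) $|\pi_r-\pi'_r|\le4^{m-1}\beta$.

PROOF. Let $B(r,s)$ be the number of blocks on which $\|\mu_{lr}-\nu_{ls}\|_{\mathcal A_l}\ge\kappa/2$. By the triangle inequality,

$$B(r,s)+B(r',s)\ge2m-1\qquad\text{for }r\ne r'.\tag{4.2}$$

Suppose that for some $r$ we had $B(r,s)\ge m$ for every $s$. We could then eliminate $\nu_1,\dots,\nu_m$ in turn, on distinct blocks, by factors of modulus at least $\kappa/2$ at $\mu_r$. Next we could eliminate each $\mu_s$, $s\ne r$, in the same way, because $2m-1$ blocks are suitable and at most $2m-2$ are already in use. Then (4.1) would give $\omega(\kappa/2)^{2m-1}\le2^{2m-1}\varepsilon$, contradicting $\beta<1$.

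Thus each $r$ has an index $s(r)$ with $B\{r,s(r)\}\le m-1$. By (4.2), $B\{r',s(r)\}\ge m$ for $r'\ne r$, so $s(\cdot)$ is a permutation. Relabel to make it the identity. Then $B(r,s)\ge m$ whenever $s\ne r$.

To prove (a), append to $\Phi$ one factor for each of the remaining $m-p$ components $\nu_s$. Each has $s\ne r$, and fewer than $m$ blocks are in use at each step, so the factor can be chosen with modulus at least $\kappa/2$ at $\mu_r$. Then eliminate the $\mu_s$, $s\ne r$, as before. Now (4.1) gives
$$\omega|\Phi(\mu_r)|(\kappa/2)^{2m-1-p}\le2^{2m-1}\varepsilon,$$
which is (a). Part (b) is the case $\Phi=g-\nu_{lr}(g)$.

For (c), eliminate first the $\nu_s$ and then the $\mu_s$, for $s\ne r$ only. This gives a test product $\Phi$ of order $2m-2$ whose factors have modulus at least $\kappa/2$ at $\mu_r$. By (4.1),
$$|\pi_r-\pi'_r\Phi(\nu_r)/\Phi(\mu_r)|\le(4/\kappa)^{2m-2}\varepsilon\le\beta.$$
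By (b), the ratio here is a product of $2m-2$ numbers within $\beta$ of 1. It therefore differs from 1 by at most $(1+\beta)^{2m-2}-1\le(4^{m-1}-1)\beta$. ∎

**4.3. Proofs of Theorem 3.1 and Corollary 3.2.** Constants $C_1,C_2,\dots$ depend only on $m$, $L$ and $\omega$. Take $b_0\le\frac12$, so that $n\ge4$ and $N\ge n/3$. Considering separately the cases $\Delta<1$ and $\Delta\ge1$, we see from (3.1) that

$$\min(1,\rho\Delta)=\gamma,\qquad\rho(k/n)^{1/2}\le b\gamma^m,\qquad\rho=1\text{ if }\gamma<1.\tag{4.3}$$

*Step 1: The selected functions retain the separation.* The true mixture is a candidate in (2.2). So the discrepancy between the true and pilot arrays, over the classes $\mathcal H_l$, is at most $\varepsilon_1=2\sup_{\mathcal H}|(P'-P)h|$. By Lemma 4.2(a), (3.1) and (4.3), $\varepsilon_1\le C_1b\gamma^m$ with probability at least $1-e^{-\lambda}$. We work on that event.

Put $\kappa_0=\gamma/64$, and fix $l$ and $r$. By Lemma 4.1, (2.6) and (4.3), each pair of true components is at distance at least $\kappa_0$ on $2m-1$ blocks. Hence there is a test product $\Phi$ of order $m-1$, avoiding block $l$, that vanishes at $\mu_s$ for all $s\ne r$ and satisfies $|\Phi(\mu_r)|\ge(\kappa_0/2)^{m-1}$. Multiplying $\Phi$ by $h\in\mathcal H_l$ and using (4.1), we obtain
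$$\Big|\pi_r\Phi(\mu_r)\mu_{lr}(h)-\sum_s\tilde\pi_s\Phi(\tilde\mu_s)\tilde\mu_{ls}(h)\Big|\le2^{m-1}\varepsilon_1,$$
where $\tilde\pi_s$ are the pilot proportions. So $\mu_{lr}$ lies within $\alpha=(4/\kappa_0)^{m-1}\varepsilon_1/\omega$ of a member of $V_l$, uniformly on $\mathcal H_l$. Since $\alpha\le C_2b\gamma$, we have $\alpha\le\kappa_0/(6m)$ if $b_0$ is small.

If $A=\|\mu_{lr}-\mu_{ls}\|_{\mathcal H_l}\ge\kappa_0$, then (2.3) now yields
$$\|\mu_{lr}-\mu_{ls}\|_{\mathcal G_l}\ge(A-2\alpha)/m-2\alpha\ge A/(2m).$$
Combining this with Lemma 4.1, we find that

$$\|\mu_{lr}-\mu_{ls}\|_{\mathcal G_l}\ge\frac{\min\{1,\rho\Delta_l(r,s)\}}{128m}\qquad\text{whenever }\rho\Delta_l(r,s)\ge\gamma.\tag{4.4}$$

In particular, the separation hypothesis of Lemma 4.3 holds with $\mathcal A_l=\mathcal G_l$ and $\kappa=\gamma/(128m)$.

*Step 2: Proportions.* Condition on the first subsample. Then $\mathcal G$ is a fixed family with at most $(m+1)^L$ members. Put
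$$\varepsilon_2=2\max_{g\in\mathcal G}|(P''-P)g|,\qquad U_j=\max_{g\in\mathcal G}\sup_t|(P''-P)\{g\,I(x_j\le t)\}|.$$
By Lemma 4.2(b) and a union bound, with probability at least $1-2e^{-\lambda}$,

$$\varepsilon_2\le C_3(\lambda/n)^{1/2},\qquad\max_{j\in K}U_j\le C_3\{(\lambda+\log|K|)/n\}^{1/2}.\tag{4.5}$$

The true array is a candidate in (2.4), so its discrepancy from $(\hat\pi,\nu)$ is at most $\varepsilon_2$. The corresponding value of $\beta$ satisfies

$$\beta\le C_4(\lambda/n)^{1/2}\gamma^{1-2m}\le C_4b.\tag{4.6}$$

Choose $b_0$ so small that $\beta\le2^{-m-1}\omega$, and relabel as in Lemma 4.3. Part (c) of that lemma gives (3.2).

*Step 3: Marginals.* Fix $r$ and $j\in K$, with $j\in J_{l_0}$. By Lemma 4.3(b), each pair of fitted components is at distance at least $\kappa/2$ on $2m-1$ blocks. Hence each denominator in the definition of $W$ has modulus at least $\kappa/2$. Write $W=\operatorname{Re}\{\Phi/\Phi(\nu_r)\}$, where $\Phi$ is the product of the numerators, and put $a_s=\Phi(\mu_s)/\Phi(\nu_r)$. The mean of $W$ under component $s$ is $\operatorname{Re}a_s$.

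The product $\Phi$ has order $m-1$ and vanishes at $\nu_s$ for every $s\ne r$. Parts (a) and (b) of Lemma 4.3 therefore give

$$|a_s|\le\beta\quad(s\ne r),\qquad|a_r-1|\le(1+\beta)^{m-1}-1\le2^{m-1}\beta.\tag{4.7}$$

We also need the refinement

$$|a_s|\,\delta_j(r,s)\le\beta\min(D_j,\gamma)\qquad(s\ne r).\tag{4.8}$$

If $\delta_j(r,s)\le\gamma$, this follows from (4.7). Suppose instead that $\delta_j(r,s)>\gamma$. Multiply $\Phi$ by a factor $g-\nu_{l_0r}(g)$ on the unused block $l_0$. The new product has order $m$ and vanishes at every fitted component, so Lemma 4.3(a) gives
$$|a_s|\,\|\mu_{l_0s}-\nu_{l_0r}\|_{\mathcal G_{l_0}}\le\beta\kappa/2.$$
By Lemma 4.3(b) and (4.7), it follows that $|a_s|\,\|\mu_{l_0s}-\mu_{l_0r}\|_{\mathcal G_{l_0}}\le\beta\kappa$. In the present case $\gamma<1$, so $\rho=1$, and (4.4) bounds the last norm below by $\delta_j(r,s)/(128m)$. Thus $|a_s|\delta_j(r,s)\le\beta\gamma$, which proves (4.8).

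The function $\Phi/\Phi(\nu_r)$ is a linear combination of members of $\mathcal G$, with coefficients whose moduli sum to at most $(4/\kappa)^{m-1}$. So the uniform bounds over $\mathcal G$ apply to $W$, although $W$ depends on the data. In particular, by (4.7),
$$P''W\ge\pi_r-2^{m-1}\beta-(4/\kappa)^{m-1}\varepsilon_2\ge\omega-2^m\beta\ge\omega/2.$$

Under each component, $W$ is independent of the $j$th coordinate. Consequently
$$P[W\{I(x_j\le t)-F_{jr}(t)\}]=\sum_{s\ne r}\pi_s(\operatorname{Re}a_s)\{F_{js}(t)-F_{jr}(t)\}.$$
By (4.8), this has modulus at most $\beta\min(D_j,\gamma)$. Replacing $P$ by $P''$ changes it by at most $2(4/\kappa)^{m-1}U_j$. Therefore
$$\|\widehat F_{jr}-F_{jr}\|_\infty\le\frac2\omega\{\beta\min(D_j,\gamma)+2(4/\kappa)^{m-1}U_j\}.$$
Together with (4.5) and (4.6), this gives (3.3) and proves Theorem 3.1.

Under the hypotheses of Corollary 3.2, condition (2.6) holds with $L=k$ and some fixed $\Delta,\omega>0$. For large $n$ we have $\rho=1$, so the estimator coincides with that for $b=b_0$. Taking $\lambda$ fixed gives the $O_p$ bound. Taking $\lambda=2\log n$ and using the Borel–Cantelli lemma gives the almost sure bound. The plug-in estimator of $F$ has error at most $\sum_r|\hat\pi_r-\pi_r|+\sum_j\max_r\|\widehat F_{jr}-F_{jr}\|_\infty$. ∎

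**4.4. Proofs of Theorem 3.3 and Corollary 3.4.** In this section $c$ and $C$ denote positive constants that depend only on $m$ and $\omega$ and may change from line to line.

*Upper bounds.* Take $L=2m-1$ blocks, each of size at least $\lfloor k/L\rfloor\ge k/(2L)$. Every member of $\mathcal C$ satisfies (2.6) with $\Delta=\zeta\{k/(2L)\}^{1/2}$. For this choice, $\gamma\asymp\sigma$ and $k\Delta^{-2}=2L\zeta^{-2}$. Theorem 3.1, with $\lambda=3$ and $K=\{1,\dots,k\}$, gives the upper bounds in (i) and (ii).

For (iii), estimate every $F_{jr}$ by the empirical distribution function of the $j$th coordinate. The bias is at most $D$, and Lemma 4.2(b) with a union bound controls the stochastic error.

*A family of alternatives.* Let $\phi$ equal 1 on $[0,\frac12]$ and $-1$ on $(\frac12,1]$. For $|\theta|\le1$, let $G_\theta$ have density $1+\theta\phi$ on $[0,1]$. Then $\|G_\theta-G_{\theta'}\|_\infty=|\theta-\theta'|/2$. A mixture with marginals $G_{\theta_{jr}}$ has density
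$$\sum_{S\subseteq\{1,\dots,k\}}M_S\prod_{j\in S}\phi(x_j),\qquad M_S=\sum_r\pi_r\prod_{j\in S}\theta_{jr},$$
and the products of $\phi$'s are orthonormal on $[0,1]^k$.

Our reference mixture $P_0$ has $\pi_r=1/m$ and $\theta_{jr}=a_jz_r$, where $z_r=r-1$ and $4\zeta\le a_j\le1/(2m)$. Its first component is uniform, so its density is at least $1/m$. Bounding Kullback–Leibler divergence by chi-square divergence, we obtain

$$\mathrm{KL}(P,P_0)\le m\sum_S(M_S-M_S^0)^2,\tag{4.9}$$

where $M_S^0$ refers to $P_0$. Revealing the class label can only increase divergence. Hence, if $P$ is obtained from $P_0$ by changing the parameters of a single coordinate by at most $\tau$ each, then

$$\mathrm{KL}(P,P_0)\le2\tau^2.\tag{4.10}$$

Similarly, changing two proportions by $\pm\tau$ gives divergence at most $2m\tau^2$.

We use two standard reductions [Tsybakov (2009), Chapter 2]; both $d_\pi$ and $d_F$ are pseudometrics. First, if two members of $\mathcal C$ satisfy $n\,\mathrm{KL}\le\frac18$, then every test between them has an error probability of at least $\frac38$. Second, by Fano's inequality, the same is true of $k+1\ge4$ members $P_0,\dots,P_k$ with $n\,\mathrm{KL}(P_j,P_0)\le\frac18\log(k+1)$ for all $j$. In either case the minimax error is at least half the least distance between the hypotheses.

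*Moving all coordinates together.* Assume first that $k\zeta^2\le1$. Take
$$a_1=\max\{4\zeta,\min(D,\sigma)/(2m)\},\qquad a_j=4\zeta\quad(j\ge2),$$
so that $\sum_ja_j^2\le17\sigma^2$.

Consider the map from $(\pi,z)\in\mathbb R^{2m}$ to the moments $\sum_r\pi_rz_r^p$, $0\le p\le2m-1$. Hermite interpolation shows that its Jacobian is nonsingular at the reference point. So there is a smooth curve $\{\pi(\tau),z(\tau)\}$ through that point along which the moment of order $2m-1$ increases by $\tau$ and all lower moments are constant. At $\tau=0$, for each polynomial $f$ of degree at most $2m-1$,
$$\sum_r\{\dot\pi_rf(z_r)+\pi_r\dot z_rf'(z_r)\}=\text{the coefficient of }z^{2m-1}\text{ in }f.$$
Let $f_0(z)=\prod_{s\ge2}(z-z_s)^2$. Taking $f=zf_0$ shows that $\dot z_1\ne0$. Since $f_0'(0)\ne0$, taking $f=f_0$ then shows that $\dot\pi_1\ne0$.

For $0\le\tau\le c$ we have $\pi_r(\tau)\ge\omega$ and $|z_r(\tau)-z_r|\le\frac14$. Let $P_\tau$ have proportions $\pi_r(\tau)$ and parameters $a_jz_r(\tau)$. Its separations in coordinate $j$ lie between $a_j/4\ge\zeta$ and $ma_j/2\le D$, so $P_\tau\in\mathcal C$. Its distances from $P_0$ satisfy $d_\pi\ge c\tau$ and $d_F\ge ca_1\tau$. This is because all the reference proportions are equal, and $z_1$ is the reference node nearest to $z_1(\tau)$.

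The moment of order $p$ changes by at most $C\tau(2m)^p$, and does not change if $p\le2m-2$. Also $\sum_{|S|=p}\prod_{j\in S}a_j^2\le(17\sigma^2)^p/p!$. Hence, by (4.9),
$$\mathrm{KL}(P_\tau,P_0)\le C\tau^2\sum_{p\ge2m-1}\frac{(68m^2\sigma^2)^p}{p!}\le C\tau^2\sigma^{4m-2}.$$
Taking $\tau=c\min(1,n^{-1/2}\sigma^{1-2m})$, we deduce that

$$R_\pi\ge c\min(1,n^{-1/2}\sigma^{1-2m}),\qquad R_F\ge c\min(D,\sigma)\min(1,n^{-1/2}\sigma^{1-2m}).\tag{4.11}$$

If $k\zeta^2>1$ then $\sigma=1$. The first inequality in (4.11) then follows on changing two proportions by $\pm cn^{-1/2}$, and the second follows from (4.13) below.

*Moving one coordinate.* Now let $k$ be arbitrary, and take $a_j=4\zeta$ for all $j$. Obtain $P_j$ from $P_0$ by adding $\tau v_r$ to $\theta_{jr}$, for $1\le r\le m$, where $\max_r|v_r|=1$.

First let $v_r$ be proportional to $(-1)^r\binom{m-1}{r-1}$, and let $\tau\le\zeta$. All separations then lie in $[\zeta,(2m-1)\zeta]$, so $P_j\in\mathcal C$. Any two of $P_0,\dots,P_k$ are at $d_F$-distance at least $\tau/2$. Indeed, a nontrivial relabelling costs at least $2\zeta$ in a coordinate that neither hypothesis perturbs.

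We have $M_S=M_S^0$ if $j\notin S$. If $j\in S$ and $p=|S|-1$, then
$$M_S-M_S^0=\tau(4\zeta)^pm^{-1}\sum_rv_rz_r^p,$$
which vanishes for $p\le m-2$. So when $k\zeta^2\le1$, (4.9) gives
$$\mathrm{KL}(P_j,P_0)\le m\tau^2\sum_{p\ge m-1}\frac{(16m^2k\zeta^2)^p}{p!}\le C\tau^2\sigma^{2m-2}.$$
When $k\zeta^2>1$, the same final bound follows from (4.10). Fano's inequality now yields

$$R_F\ge c\min\{\zeta,\ \sigma^{1-m}(n^{-1}\log k)^{1/2}\}.\tag{4.12}$$

Next let $v_r=1$ for all $r$, and let $\tau\le\frac12$. The separations are unchanged. The average $m^{-1}\sum_rF_{jr}$, which does not depend on labelling, moves by $\tau/2$. So the hypotheses are again at distance at least $\tau/2$, and (4.10) and Fano's inequality give

$$R_F\ge c\psi_n.\tag{4.13}$$

The lower bounds in (i)–(iii) follow from (4.11)–(4.13) and the fact that $\min(D,\sigma)\ge\zeta$. So does (iv) in the case $n\le c\sigma^{2-4m}$.

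*Random signs.* It remains to prove (iv) when $n\le c/(k\zeta^4)$. Fix a probability vector $\pi$ with entries at least $\omega$, and put $y_r=z_r-\sum_s\pi_sz_s$. For $\xi\in\{-1,1\}^k$, the mixture with proportions $\pi$ and parameters $\theta_{jr}=4\zeta\xi_jy_r$ belongs to $\mathcal C$.

Average the law of the sample over uniformly distributed $\xi$. The chi-square divergence of this average from the uniform law on $[0,1]^{kn}$ satisfies
$$1+\chi^2=E\Big\{\sum_{r,s}\pi_r\pi_s\prod_j(1+16\zeta^2\xi_j\xi'_jy_ry_s)\Big\}^n,$$
where $\xi'$ is an independent copy of $\xi$.

Put $Y=\sum_j\xi_j\xi_j'$. The product over $j$ is positive and at most $\exp(16\zeta^2Yy_ry_s)$. Under $\pi\otimes\pi$, the variable $y_ry_s$ has mean zero and modulus at most $m^2$. By Hoeffding's lemma, the quantity in braces is therefore at most $\exp(128m^4\zeta^4Y^2)$. Since $E\exp(xY^2)\le(1-2kx)^{-1/2}$ for $0\le2kx<1$,
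$$1+\chi^2\le(1-256m^4nk\zeta^4)^{-1/2}.$$
If $nk\zeta^4\le c$, the averaged law is thus within total variation $\frac18$ of the uniform law, whatever the value of $\pi$. Applying this to two vectors $\pi$ at a fixed positive $d_\pi$-distance shows that $R_\pi\ge c$. Theorem 3.3 is proved.

Finally, let $\eta\le c\zeta$. If $n\ge C\eta^{-2}(\sigma^{2-4m}+\sigma^{2-2m}\log k)$, then (3.1) holds for the blocks used above, and (3.2) and (3.3) make both errors at most $\eta$. Conversely, if both errors can be made at most $\eta$, then (4.11) and (4.12) force $n\ge c\eta^{-2}\sigma^{2-4m}$ and $n\ge c\eta^{-2}\sigma^{2-2m}\log k$. This proves Corollary 3.4. ∎

## APPENDIX

**Nature of the separation condition.** When $m=2$, the bivariate marginal of $F$ in coordinates $j$ and $j'$ differs from the product of its univariate marginals by
$$\pi_1\pi_2\{F_{j1}(x_j)-F_{j2}(x_j)\}\{F_{j'1}(x_{j'})-F_{j'2}(x_{j'})\}.$$
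So Hall and Zhou's irreducibility condition says precisely that $\pi_1\pi_2>0$ and $\delta_j(1,2)>0$ for every $j$. The class $\mathcal C$ is a quantitative version of it. Corollary 3.2 requires only three of the $\delta_j(1,2)$ to be positive.

Condition (2.6) can also be expressed without reference to a partition. Put $q=2m-1$. For each pair $r\ne s$, order the separations as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$, and define
$$T^2=\min_{r\ne s}\sum_{j\ge q}\delta_{(j)}(r,s)^2.$$
If (2.6) holds for some partition, then $\Delta\le T$, since deleting $q-1$ coordinates leaves one of the $q$ separating blocks intact.

Conversely, assign the coordinates to $L$ blocks independently and uniformly at random. We claim that, with probability at least $1-m^4/L$, the separation requirement in (2.6) holds with $\Delta=T/(qL)^{1/2}$.

To see this, fix a pair $(r,s)$ and divide the coordinates into $q$ groups according to their rank modulo $q$. In each group the sum of squared separations is at least $\delta_{(q)}^2+\delta_{(2q)}^2+\cdots\ge T^2/q$. For each group, select the block that receives the largest share of this sum, breaking ties at random. That share is at least $T^2/(qL)$. The $q$ selected blocks are independent and uniformly distributed, so they are distinct with probability at least $1-2m^2/L$. Summing over fewer than $m^2/2$ pairs proves the claim.

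Hence, apart from this additional failure probability, Theorem 3.1 applies with $\Delta=T/(qL)^{1/2}$ without any knowledge of which coordinates are informative.
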